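# Near-Minimax Learning of Time-Varying Graphs from Incomplete Signals at Any Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a sequence of graph Laplacians can be estimated from noisy Gaussian graph signals whose entries are each observed with probability $p$. Peng and Shen stated a Frobenius error bound for this model. It grows with the conditioning of the graphs, requires a large sample, and does not tend to zero. We determine the minimax error over their parameter class up to one logarithmic factor, for every sample size, observation rate and noise level. The rate has a phase transition: the effective sample size is $np^2$ for well-conditioned graphs and falls to $np^4$ for ill-conditioned ones, but never below. The main tool is a reverse data-processing inequality, which says that random masking preserves a $p^4$ fraction of the separation between any two Laplacian models. It also gives a bound governed by the number of edge changes over time. Convex programs attain the rate when the maximum degree is of the order of the average degree allowed by the class.

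## I. Introduction

A standard model in graph signal processing treats a smooth signal as a Gaussian vector whose precision matrix is a graph Laplacian [2]. Learning the network then amounts to estimating this matrix. In practice the network changes, the sensors are noisy and many readings are lost. This paper asks how much accuracy these imperfections must cost.

For one graph and complete noiseless signals, Ying, Cardoso and Palomar obtained optimal Frobenius rates when the nonzero eigenvalues are bounded above and below [3], [4]. Pavez proved consistency in Stein loss with no eigenvalue or sparsity assumption [5]. Kelner, Koehler, Meka and Moitra recovered the edges of attractive Gaussian models with no condition number bound [6]. Both works use effective resistances, as does the recent direct estimator of [7].

Evolving networks are usually estimated by coupling likelihoods through a fusion penalty [8], [9]. Missing entries have mainly been studied for general precision matrices, by correcting the sample covariance [10]–[12]. The resulting bounds deteriorate as the covariance grows. Lower bounds for covariance estimation and regression exhibit the effective sample size $np^2$, the number of times a pair of nodes is seen together [13], [14].

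Peng and Shen [1] treated multiple Laplacians, noise and missing entries together. Consider $K$ graphs on $N$ nodes with $a$ edges in their union, spectral norms at most $\lambda$, and signal variances at most $\nu$. Suppose each graph has more than $\tau n$ of the $n$ samples. For $n\gtrsim \kappa_J^2\lambda^2\nu^2\tau^{-3}a\ln N$, their main result [1, Thm. 2] states that

$$
\|\hat L-L^*\|_F\lesssim \frac{\sigma_{\max}\sqrt{aK}}{\bar\alpha\, n_{\min}n}\Big(\sqrt{\frac{N}{p_{\min}}}+\frac{\sigma_{\max}\lambda B_X}{p_{\min}}\Big)+\frac{\kappa_J\lambda^2}{\tau^{3/2}}\Big(\frac{\sqrt a}{N}+\nu\sqrt{\frac{a\ln N}{n}}\Big). \tag{1}
$$

Here $\sigma_{\max}$ is the largest noise level, $\kappa_J\ge1$ depends on the fusion penalty, $B_X$ bounds the signal matrices, and $\bar\alpha$ is a restricted convexity constant. For an unweighted path, $\nu\asymp N$, so the theorem needs $n\gtrsim N^3\ln N$.

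We replace (1) by a bound that no estimator can improve by more than a logarithm. Our results are the following.

1. **Minimax rate.** Theorem 2 gives matching upper and lower bounds, up to the factor $\ln(Nn)$ in squared error. It needs no sample-size condition, signal bound or convexity assumption, and it allows $\nu=\infty$.
2. **Information under masking.** Proposition 1 shows that masking loses at most a factor of order $p^4$, whatever the size, degrees or conditioning of the graphs. The exponent is optimal.
3. **Sharing over time.** Theorem 1 bounds the error through the number of edge changes. It applies even with one signal per graph.
4. **Computation.** Theorem 3 attains the $np^4$ rate by convex programming, with the maximum degree in place of the average degree.

**Table I. Statistical guarantees for learning Laplacian and attractive models**

| Work | Missing and noisy data | Multiple graphs | Free of conditioning | Lower bound |
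|---|---|---|---|---|
| Ying et al. [4] | no | no | no | yes |
| Pavez [5] | no | no | yes | no |
| Kelner et al. [6] (edge recovery) | no | no | yes | yes |
| Peng and Shen [1] | yes | yes | no | no |
| This paper | yes | yes | yes | yes |

Several ingredients are borrowed. Our first estimator extends the resistance argument of [5]. The second is a discretized maximum likelihood estimator, analysed in the manner of [16]. The third adapts CLIME [15] to differences along edges; the benefit of such differences in ill-conditioned models is in the spirit of [6]. We also use the entropy method [17] and Assouad's method [20]. To our knowledge, the masking inequality, the lower-bound construction and the resulting rate are new.

***Synopsis:*** Section II fixes the model and Section III defines the estimators. Section IV states the guarantees, and Section V lists what remains open. The appendices contain all proofs.

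***Notations:*** We write $Q=\mathbf 1\mathbf 1^\top/N$ and use $\dagger$ for the pseudo-inverse. For a pair $e=ij$ of distinct nodes, $b_e=\mathbf e_i-\mathbf e_j$. For $U\subseteq V=[N]$, $H_U$ is the space of vectors supported on $U$ whose entries sum to zero. The constants $c,C,C_0,\dots$, and those hidden in $\lesssim$ and $\asymp$ in our results, are absolute. Finally, $\ell=\ln(Nn)$.

## II. Signal Models and Problem Formulation

### A. Graph Signal Model

Let $N\ge3$. Let $\mathcal L$ be the cone of Laplacians $L=\sum_e w_eb_eb_e^\top$ with $w_e\ge0$, where the sum runs over unordered pairs. Let $\mathcal L_\lambda$ be the convex set of Laplacians of connected graphs with $\|L\|_2\le\lambda$.

As in [1], for each $k\in[K]$ we have $n_k\ge1$ samples, and $n=\sum_kn_k$. A sample consists of a set $O\subseteq V$ and the entries $y_O$ of

$$
y=x+\xi,\qquad x\sim\mathcal N(0,L_k^\dagger),\qquad \xi\sim\mathcal N(0,\sigma_k^2I).
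$$

The set $O$ contains each node independently with probability $p_k\in(0,1]$. All signals, noises and masks are independent, and $\sigma_k=0$ is allowed.

The effective resistance of a pair is $R_e=R_e(L)=b_e^\top L^\dagger b_e$. Let $G$ be the matrix with rows $\sqrt{w_e}\,b_e^\top$. Since $G^\top G=L$, the matrix $GL^\dagger G^\top$ is an orthogonal projector of rank $N-1$ (see [19]). Its diagonal gives

$$
w_eR_e\le1,\qquad \sum_ew_eR_e=N-1. \tag{2}
$$

The second relation is Foster's theorem.

### B. Problem Formulation

Fix $N-1\le a\le\binom N2$, $\lambda>0$ and $\nu\in[1/\lambda,\infty]$. The class $\mathcal P(a,\lambda,\nu)$ consists of the sequences $(L_1,\dots,L_K)\in\mathcal L_\lambda^K$ with at most $a$ edges in their union and with $\max_{k,i}[L_k^\dagger]_{ii}\le\nu$. These are the parameters in (1), except that [1] counts each edge twice. The loss is $\sum_k\|\hat L_k-L_k\|_F^2$. Estimators may use $a,\lambda,\nu,p_k$ and $\sigma_k$.

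The difficulty is described by the dimensionless quantities

$$
\kappa=\lambda\nu,\qquad s_k=\lambda\sigma_k^2,\qquad \varepsilon_k=\frac1{p_k\sqrt{n_k}},\qquad \gamma_k=\min\Big\{\kappa,\frac{1+s_k}{p_k}\Big\}.
$$

When only one graph is involved, we drop the index $k$ from everything except $n_k$. On the class,

$$
\sigma^2(I-Q)\preceq sL^\dagger,\qquad R_e\le4\nu,\qquad R_e\le h_e:=R_e+2\sigma^2\le(1+s)R_e. \tag{3}
$$

## III. Learning Time-Varying Graphs from Observed Differences

None of the three estimators imputes missing values. Each uses only differences between observed entries.

### A. Resistance Matching

Let $\hat h_{ij}$ be the average of $(y_i-y_j)^2$ over the samples of one graph in which both nodes are observed. Set it to $1$ if there are none. Put $\delta=C_1\sqrt\ell\,\varepsilon$, with $C_1\ge1$ from Lemma 2 below. For $\delta\le1/3$, define

$$
\hat r_e=\frac{\hat h_e}{1-\delta}-2\sigma^2,\qquad \hat L^{\rm res}=\arg\min_{L\in\mathcal L_\lambda}\ \sum_ew_e\hat r_e-\ln\det(L+Q). \tag{4}
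$$

The minimum is attained, because $\mathcal L_\lambda$ is bounded and the objective diverges near disconnected graphs.

### B. Likelihood with a Budget of Changes

Write $w_{k,e}$ for the weights of $L_k$, with $w_{0,e}=0$. The *change count* of a sequence is
$$\#\{(k,e):w_{k,e}\ne w_{k-1,e}\}.$$
It is the number of edges of the first graph plus the number of later changes.

Take an integer $q\ge1$, scales $u_e>0$ and a range $\Lambda\ge4$. With $\vartheta=1/(Nn)$, define the grids

$$
\Gamma_e=\{0\}\cup\Big\{u_e(1-\vartheta/2)^j:\ j=0,1,\dots,\ \ (1-\vartheta/2)^j\ge\frac{\vartheta}{2N^2\Lambda}\Big\}.
$$

Let $\mathcal M$ be the finite set of sequences in $\mathcal L_\lambda^K$ with all $w_{k,e}\in\Gamma_e$ and change count at most $q$.

Reduce each sample to $O$ and the orthogonal projection of $y$ on $H_O$. Given $O$, this projection is a nondegenerate Gaussian vector in $H_O$. The estimator $\hat L^{\rm ml}$ maximizes the likelihood of the reduced samples over $\mathcal M$.

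### C. Linear Programs for the Rows

For one graph and ordered pairs $e,f$, define

$$
\hat T_{e,f}=\frac1{n_k}\sum_{\text{samples}}\frac{\mathbb 1\{e\cup f\subseteq O\}}{p^{|e\cup f|}}(b_e^\top y)(b_f^\top y)-\sigma^2b_e^\top b_f .
$$

This is an unbiased estimate of $b_e^\top L^\dagger b_f$. Put $\eta=\sqrt{\ell/(n_kp^4)}$ and $\zeta=C_2\sqrt{\lambda(1+s)}\,\eta$, with $C_2$ sufficiently large. For each node $i$, let $v^{(i)}$ solve

$$
\min_{v\ge0}\ \sum_{r\ne i}v_r\hat h_{ir}^{1/2}\quad\text{s.t.}\quad\Big|\sum_{r\ne i}v_r\hat T_{ir,f}-[b_f]_i\Big|\le\zeta\hat h_f^{1/2}\ \text{ for all }f. \tag{5}
$$

Take $v^{(i)}=0$ if the program is infeasible. Let $\tilde L$ have $i$th row $\sum_rv^{(i)}_rb_{ir}^\top$, and put $\bar L_{ij}=\max\{\tilde L_{ij},\tilde L_{ji}\}$. The estimator $\hat L^{\rm lp}$ is the Frobenius projection of $\bar L$ on $\mathcal L$.

### D. Complexity Analysis

Problem (4) is a convex log-determinant program in $\binom N2$ variables. The estimator $\hat L^{\rm lp}$ takes $O(n_kN^4)$ operations to form $\hat T$, followed by $N$ linear programs of polynomial size and one convex quadratic program.

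The estimator $\hat L^{\rm ml}$ is defined by exhaustive search, and we do not claim that it is efficiently computable. Bound (1) likewise concerns the global optimum of a nonconvex problem.

## IV. Theoretical Guarantees

### A. Information Retained Under Masking

For $L,L'\in\mathcal L_\lambda$, define the relative error

$$
\mathcal D(L,L')=\operatorname{tr}\big[\big((L+L')^\dagger(L-L')\big)^2\big]\ \ge\ \frac{\|L-L'\|_F^2}{4\lambda^2}. \tag{6}
$$

The inequality holds because, for symmetric $\Delta$, the quantity $\operatorname{tr}(A\Delta B\Delta)$ is increasing in each of $A,B\succeq0$. We use this fact repeatedly.

**Proposition 1.** *Let $P_L$ be the law of one reduced sample. For all $L,L'\in\mathcal L_\lambda$,*

$$
\int\sqrt{dP_L\,dP_{L'}}\le\exp\Big(-\frac{p^4\,\mathcal D(L,L')}{12(1+s)^2}\Big).
$$

*Proof:* See Appendix A.

**Remark 1.** The Laplacian structure is essential. Let $u$ be a unit vector with no zero entry, and compare the covariances $t(I-uu^\top)+uu^\top$ and $t(I-uu^\top)+2uu^\top$. As $t\to\infty$, only fully observed samples distinguish them, and these have probability $p^N$.

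### B. Non-asymptotic Error Analysis

We first record what Proposition 1 gives for a changing network.

**Theorem 1.** *Let $(L_k)\in\mathcal L_\lambda^K$ have change count at most $q$, and suppose that*

$$
w_{k,e}\le u_e\le\Lambda/R_e(L_k)\quad\text{for all }k,e. \tag{7}
$$

*Then, with probability at least $1-(Nn)^{-3}$,*

$$
\sum_{k=1}^K\frac{n_kp_k^4}{(1+s_k)^2}\,\mathcal D(\hat L_k^{\rm ml},L_k)\le Cq\,(\ell+\ln\ln\Lambda).
$$

*On $\mathcal P(a,\lambda,\nu)$ with $\nu<\infty$, condition (7) holds for $u_e=\lambda$ and $\Lambda=4\kappa$.*

*Proof:* See Appendix B.

The main result is expressed through the rate function

$$
\Psi_k(\varepsilon)=\min\Big\{N,\ \ \min\{N\varepsilon,\ a\varepsilon^2\gamma_k^2\}+\min\{N\varepsilon s_k,\ a\varepsilon^2s_k^2\}\Big\}.
$$

**Theorem 2 (minimax rate).**

*(i) There is an estimator such that, for every sequence in $\mathcal P(a,\lambda,\nu)$, with probability at least $1-1/(Nn)$,*

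$$
\|\hat L_k-L_k\|_F^2\le C\lambda^2\,\Psi_k(\sqrt\ell\,\varepsilon_k)\le C\ell\,\lambda^2\,\Psi_k(\varepsilon_k)\qquad\text{for all }k.
$$

*(ii) Suppose $a\ge C_0N$ and $\kappa\ge C_0$. For every estimator there is a sequence in $\mathcal P(a,\lambda,\nu)$ under which, with probability at least $1/7$,*

$$
\sum_k\|\hat L_k-L_k\|_F^2\ge c\,\lambda^2\sum_k\Psi_k(\varepsilon_k).
$$

*This remains true if every node has at most $a/N$ neighbours and a set of $a$ pairs containing all edges is known.*

*Proof:* See Appendix C.

Every connected graph has at least $N-1$ edges and satisfies $\|L\|_2\max_iL^\dagger_{ii}\ge1-1/N$. The conditions in (ii) therefore exclude only constant-factor ranges of $a$ and $\kappa$.

**Remark 2 (phase transition).** For $K=1$, $\sigma=0$ and $a\asymp N$, the squared error per node is, up to the logarithm,

$$
\lambda^2\min\Big\{1,\ \frac1{\sqrt{np^2}},\ \frac{\kappa^2}{np^2},\ \frac1{np^4}\Big\}.
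$$

Poor conditioning costs nothing when $p=1$. With missing entries, its cost grows until $\kappa\asymp1/p$ and then stops growing. The hard instances contain two tightly joined pairs of nodes that are weakly linked to each other, either in parallel or crosswise. When $\kappa$ is large, essentially only samples containing all four nodes tell the two wirings apart.

**Remark 3 (comparison with [1]).** If $n_k\ge\tau n$ for all $k$, then $K\le1/\tau$, and part (i) gives

$$
\Big(\sum_k\|\hat L_k-L_k\|_F^2\Big)^{1/2}\lesssim\frac\lambda\tau\,\max_k\frac{\gamma_k+s_k}{p_k}\,\sqrt{\frac{a\ell}{n}}.
$$

Suppose the $p_k$ are bounded below and the $s_k$ are bounded above. Apart from the change from $\ln N$ to $\ell$, this improves the $n^{-1/2}$ term of (1) by the factor $\kappa_J\kappa\tau^{-1/2}$. On a path that factor is at least of order $N$. The other terms of (1) and its sample-size condition disappear.

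**Remark 4 (the dependence on $p$ and $\sigma$ is necessary).** The $n^{-1/2}$ term of (1) contains neither $p_k$ nor $\sigma_k$, whereas part (ii) shows that both must enter at this order. In fact, (1) cannot hold with an absolute constant for any estimator.

To see this, take $K=p=\lambda=1$, $\nu=C_0$, $a=\lceil C_0N\rceil$, $n=N^2$ and $\sigma^2=N^{1/4}$, with $\tau$ and $\kappa_J$ fixed. Then $\bar\alpha=1$ is admissible, and $B_X=10\sqrt{nN\nu}$ is valid with probability at least $0.99$. The right side of (1) is $O(\sqrt{\ln N/N})$, while part (ii) forces an error of order $N^{-1/4}$. The appendix of [1] allows its constant to depend on $B_X$, in which case the first term of (1) is no longer an explicit rate. Our proofs use no result of [1].

**Remark 5 (sharing over time).** With equal $n_k$, $p_k$ and $\sigma_k$, Theorem 1 gives

$$
\frac1K\sum_k\|\hat L_k^{\rm ml}-L_k\|_F^2\lesssim\frac{\lambda^2(1+s)^2\,q\,(\ell+\ln\ln4\kappa)}{np^4}.
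$$

Here $n$ is the total sample size, and $K$ does not appear. By contrast, (1) does not improve when the weights change rarely.

For $a\le q\le Ka$, hold the graph constant on each of $\lfloor q/a\rfloor$ nearly equal blocks and apply Theorem 2(ii) to the blocks. Under its hypotheses, this matches the display up to the logarithms when $\kappa\ge(1+s)/p$ and $n$ is large enough.

### C. A Polynomial-Time Guarantee

**Theorem 3.** *Let $L\in\mathcal L_\lambda$ and $n_kp^4\ge9C_1^2\ell$. Let $D_i$ be the number of neighbours of node $i$, and put $t_i=\sum_rw_{ir}R_{ir}$. With probability at least $1-2(Nn)^{-3}$,*

$$
\|\hat L^{\rm lp}-L\|_F^2\le\frac{C\lambda^2(1+s)^2\ell}{n_kp^4}\sum_iD_it_i\le\frac{2C\lambda^2(1+s)^2\ell}{n_kp^4}\,N\max_iD_i .
$$

*Proof:* See Appendix D.

**Remark 6.** For smaller $n_k$, the zero matrix satisfies the same bound. If $\max_iD_i\lesssim a/N$, Theorem 3 can therefore replace the exhaustive search in the proof of Theorem 2(i). The lower bound holds on this subclass, so convex programs are near-minimax there in every regime.

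## V. Conclusion

We have determined, up to a logarithm, the minimax Frobenius error for learning graph sequences from incomplete noisy signals. Missing entries and poor conditioning reinforce each other, but the Laplacian structure limits the loss to a factor $p^4$ in sample size.

Two questions remain open. One is the exact logarithmic factor. The other is whether polynomial-time methods can attain the $np^4$ rate for very uneven degrees, or the change-count bound of Theorem 1. The results are theoretical, and we have not tested the estimators numerically.

## Appendix A. Proof of Proposition 1

We use one fact about Kron reduction [18]. If $L$ is the Laplacian of a connected graph and $|U|\ge2$, its Schur complement $L_U$ onto $U$ is the Laplacian of a connected graph on $U$ with the same effective resistances. Equivalently, $z^\top L_U^\dagger z=z^\top L^\dagger z$ for $z\in H_U$.

Noise also preserves the Laplacian structure. For $\sigma>0$, the matrix $I+\sigma^2L$ is a nonsingular M-matrix, so its inverse is entrywise nonnegative. Hence
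$$L(I+\sigma^2L)^{-1}=\sigma^{-2}\big(I-(I+\sigma^2L)^{-1}\big)$$
is the Laplacian of a connected graph. Its pseudo-inverse is $L^\dagger+\sigma^2(I-Q)$.

Let $S_U$ and $S'_U$ be the compressions of $L^\dagger+\sigma^2I$ and $L'^\dagger+\sigma^2I$ to $H_U$. They are the covariances of the reduced sample given $O=U$. By the two facts above, each is the inverse on $H_U$ of a connected Laplacian on $U$.

Let $\mu_j$ be the eigenvalues of $S_U^{-1}S'_U$, and define

$$
F(U)=\sum_j\Big(\frac{1-\mu_j}{1+\mu_j}\Big)^2,
$$

with $F(U)=0$ for $|U|\le1$.

**Lemma 1 (self-bounding property).** *For every $U\subseteq V$ and $v\in U$,*

$$
0\le F(U)-F(U\setminus v)\le2,\qquad \sum_{v\in U}\big(F(U)-F(U\setminus v)\big)\le4F(U).
$$

*Proof.* We may assume $|U|\ge2$. Write $W=U\setminus v$.

*Single deletions.* Give $H_U$ the inner product defined by $S_U+S'_U$. The form $S_U-S'_U$ is then represented by a self-adjoint operator $Y$ with eigenvalues $(1-\mu_j)/(1+\mu_j)\in[-1,1]$. So $F(U)$ is the squared Hilbert–Schmidt norm of $Y$, and $F(W)$ is that of its compression to the hyperplane $H_W$. If $u$ is a unit normal to this hyperplane, the difference is $2\|Yu\|^2-\langle u,Yu\rangle^2\in[0,2]$.

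*Passing to edges.* Return to the Euclidean inner product. Put $\varphi(x)=x/(4+x)$ and $\Phi(X)=\operatorname{tr}\varphi(XX^\top)$, which is an increasing function of the singular values of $X$. The operator
$$X_U=S_U^{-1/2}(S_U-S'_U)(S'_U)^{-1/2}$$
has squared singular values $(1-\mu_j)^2/\mu_j$. Hence $F(U)=\Phi(X_U)$, and likewise $F(W)=\Phi(X_W)$.

Let $G$ and $G'$ be the weighted incidence matrices of the two Laplacians on $U$, with rows indexed by all pairs in $U$. Set
$$M=G(S_U-S'_U)G'^\top .$$
The maps $GS_U^{1/2}$ and $G'(S'_U)^{1/2}$ are isometries on $H_U$, so $\Phi(M)=F(U)$.

Let $P_v$ be the coordinate projector onto the pairs that avoid $v$. The rows of $P_vG$ and $P_vG'$ lie in $H_W$. Therefore

$$
P_vMP_v=\big(P_vGS_W^{1/2}\big)\,X_W\,\big(P_vG'(S'_W)^{1/2}\big)^\top .
$$

We have $P_vGS_WG^\top P_v=P_vGS_UG^\top P_v\preceq I$, and the same holds with primes. Both outer factors are thus contractions, which gives

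$$
F(W)\ge\Phi(P_vMP_v). \tag{8}
$$

*Deleting rows and columns.* For $A\succeq0$ and an orthogonal projector $P$,
$$\operatorname{tr}\varphi(PAP)\ge\operatorname{tr}(P\varphi(A)).$$
Indeed, take an orthonormal eigenbasis $(z_j)$ of $PAP$ in the range of $P$. Concavity of $\varphi$ gives $\varphi(z_j^\top Az_j)\ge z_j^\top\varphi(A)z_j$, and we sum over $j$.

Apply this first to $A=MM^\top$ and then to $A=M^\top P_vM$:

$$
\begin{aligned}
\Phi(P_vM)&\ge\Phi(M)-\operatorname{tr}\big((I-P_v)\varphi(MM^\top)\big),\\
\Phi(P_vMP_v)&\ge\Phi(P_vM)-\operatorname{tr}\big((I-P_v)\varphi(M^\top P_vM)\big).
\end{aligned}
$$

The function $\varphi(A)=I-4(4I+A)^{-1}$ is operator monotone, so $\varphi(M^\top P_vM)\preceq\varphi(M^\top M)$. Together with (8), this yields

$$
F(U)-F(U\setminus v)\le\operatorname{tr}\Big((I-P_v)\big[\varphi(MM^\top)+\varphi(M^\top M)\big]\Big).
$$

Every pair has two endpoints, so $\sum_v(I-P_v)=2I$. Summing over $v$ gives $4\Phi(M)=4F(U)$. ∎

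*Proof of Proposition 1.* Let $Z=F(O)$ and $\Delta_v=F(O)-F(O\setminus v)$, which is zero when $v\notin O$.

We first bound the mean. The polynomial $f(p)=\mathbb EZ$ satisfies $pf'(p)=\mathbb E\sum_v\Delta_v\le4f(p)$. So $f(p)/p^4$ is nonincreasing, and

$$
\mathbb EZ\ge p^4F(V). \tag{9}
$$

Next let $g(\theta)=-\ln\mathbb Ee^{-\theta Z}$. Since $F(O\setminus v)$ does not depend on the mask at $v$, the modified logarithmic Sobolev inequality [17, Thm. 6.6] applies and states that

$$
-\theta\,\mathbb E[Ze^{-\theta Z}]+g(\theta)\,\mathbb Ee^{-\theta Z}\le\sum_v\mathbb E\big[e^{-\theta Z}(e^{\theta\Delta_v}-\theta\Delta_v-1)\big].
$$

For $0<\theta\le1/4$, Lemma 1 gives
$$\sum_v(e^{\theta\Delta_v}-\theta\Delta_v-1)\le\theta^2\sum_v\Delta_v^2\le8\theta^2Z.$$
Dividing by $\mathbb Ee^{-\theta Z}$, we obtain $g\le\theta(1+8\theta)g'$. Thus $(8+1/\theta)g(\theta)$ is nondecreasing. Its limit at $0$ is $\mathbb EZ$, so $g(1/4)\ge\mathbb EZ/12$.

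Given $O$, the Hellinger affinity of the two Gaussian laws is

$$
\prod_j\Big(\frac{2\sqrt{\mu_j}}{1+\mu_j}\Big)^{1/2}=\prod_j\Big(1-\Big(\frac{1-\mu_j}{1+\mu_j}\Big)^2\Big)^{1/4}\le e^{-Z/4}.
$$

Averaging over $O$ and using (9), the affinity of $P_L$ and $P_{L'}$ is at most $\exp(-p^4F(V)/12)$.

Finally, $F(V)=\operatorname{tr}[((S_V+S'_V)^{-1}(L^\dagger-L'^\dagger))^2]$. By (3), $S_V+S'_V\preceq(1+s)(L^\dagger+L'^\dagger)$. So $F(V)$ is at least $(1+s)^{-2}$ times its value at $\sigma=0$. That value equals $\mathcal D(L,L')$, because $((1-\mu)/(1+\mu))^2$ is unchanged by $\mu\mapsto1/\mu$. ∎

## Appendix B. Proof of Theorem 1

Round every true weight down to its grid $\Gamma_e$, and call the result $(L_k^\circ)$. The rounding does not depend on $k$, so the change count does not increase.

A weight that remains positive loses at most a fraction $\vartheta/2$. A weight rounded to zero is smaller than $u_e\vartheta/(N^2\Lambda)$, so it satisfies $w_{k,e}R_e(L_k)\le\vartheta/N^2$ by (7). Since $b_eb_e^\top\preceq R_e(L_k)L_k$, the deleted edges together contribute at most $(\vartheta/2)L_k$. Hence

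$$
(1-\vartheta)L_k\preceq L_k^\circ\preceq L_k,
$$

and $(L_k^\circ)\in\mathcal M$.

The reduced covariances therefore satisfy $S_O\preceq S_O^\circ\preceq S_O/(1-\vartheta)$. At every point, the density of a reduced sample under $L_k^\circ$ is at least $(1-\vartheta)^{N/2}$ times its density under $L_k$. As $(1-\vartheta)^{Nn/2}\ge e^{-1}$, the likelihood of $\hat L^{\rm ml}$ is always at least $e^{-1}$ times the true likelihood.

Fix $L'\in\mathcal M$ and put
$$\mathcal E(L')=\sum_kn_kp_k^4(1+s_k)^{-2}\,\mathcal D(L'_k,L_k).$$
Apply Markov's inequality to the square root of the likelihood ratio, and use Proposition 1 for each sample. The ratio is at least $e^{-1}$ with probability at most $\exp(1/2-\mathcal E(L')/12)$. A union bound gives

$$
\mathcal E(\hat L^{\rm ml})\le12\big(\ln|\mathcal M|+3\ell+\tfrac12\big)
$$

with probability at least $1-e^{-3\ell}$.

An element of $\mathcal M$ is specified by at most $q$ triples consisting of a time, a pair and a new weight. Also $|\Gamma_e|\le2+(2/\vartheta)\ln(2N^2\Lambda/\vartheta)$ and $K\le n$. Hence

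$$
\ln|\mathcal M|\le q\ln\big(1+KN^2\max_e|\Gamma_e|\big)\lesssim q(\ell+\ln\ln\Lambda).
$$

The last assertion of the theorem follows from $w_{k,e}\le\lambda$ and $R_e\le4\nu$. ∎

This proof uses $n$ only as an upper bound on the number of samples. It therefore applies to any fixed subsample, with the same $\vartheta$ and $\ell$.

## Appendix C. Proof of Theorem 2

### C.1 Upper Bound

**Lemma 2 (pairwise variances).** *There is an absolute $C_1$ with the following property. If $\delta=C_1\sqrt\ell\,\varepsilon\le1/3$, then with probability at least $1-(Nn)^{-3}$ we have $|\hat h_e-h_e|\le\delta h_e$ for all $e$. The same holds if only the first $\lfloor n_k/2\rfloor$ samples are used.*

*Proof.* In either case, Chernoff's bound shows that a given pair is observed at least $n_kp^2/6$ times, except with probability $e^{-cn_kp^2}$. Given the masks, $\hat h_e/h_e$ is a chi-square variable divided by its degrees of freedom. The chi-square tail bound and a union bound give failure probability at most $3N^2e^{-cn_kp^2\delta^2}=3N^2e^{-cC_1^2\ell}$. ∎

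**Lemma 3 (error of resistance matching).** *If $L$ has at most $a$ edges and satisfies $L\in\mathcal L_\lambda$ and $\max_iL^\dagger_{ii}\le\nu$, then on the event of Lemma 2,*

$$
\lambda^{-2}\|\hat L^{\rm res}-L\|_F^2\lesssim\min\{N\delta,a\delta^2\kappa^2\}+\min\{N\delta s,a\delta^2s^2\}.
$$

*Proof.* Write $\hat L=\hat L^{\rm res}$, $\Delta=L-\hat L$ and $x=\|\Delta\|_F/\lambda$. On the event, $0\le\hat r_e-R_e\le3\delta h_e$. First-order optimality in (4) gives $\sum_e(w_e-\hat w_e)(\hat r_e-R_e(\hat L))\ge0$. Therefore

$$
\begin{aligned}
x^2\le\operatorname{tr}(\Delta\hat L^\dagger\Delta L^\dagger)&=\sum_e(w_e-\hat w_e)\big(R_e(\hat L)-R_e\big)\\
&\le\sum_e(w_e-\hat w_e)(\hat r_e-R_e)\le3\delta\sum_e(w_e-\hat w_e)_+(R_e+2\sigma^2).
\end{aligned}
$$

The numbers $(w_e-\hat w_e)_+$ are at most $w_e$ and vanish off the true edges. Their sum is thus at most $\lambda\min\{N,\sqrt a\,x\}$. Using (2) and (3), we find

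$$
x^2\le3\delta\min\{N,4\kappa\sqrt a\,x\}+6\delta s\min\{N,\sqrt a\,x\}.
$$

One of the two terms is at least $x^2/2$. Solving for $x$ in each case proves the lemma. ∎

*Proof of Theorem 2(i).* We treat each graph separately and prove the bound $C\lambda^2\Psi(\delta)$. This suffices because $\Psi(t\varepsilon)\le t^2\Psi(\varepsilon)$ for $t\ge1$. Any two elements of $\mathcal L_\lambda$ are at squared distance at most $N\lambda^2$, which accounts for the outer minimum in $\Psi$. There are three cases, determined by known parameters.

1. If $\delta>1/3$, then $\Psi(\delta)\gtrsim N$. Output any element of $\mathcal L_\lambda$.

2. If $\delta\le1/3$ and $\min\{N\delta,a\delta^2\kappa^2\}\le a\delta^2(1+s)^2/p^2$, the left side equals $\min\{N\delta,a\delta^2\gamma^2\}$. Output $\hat L^{\rm res}$ and apply Lemma 3.

3. Otherwise, $a\delta^2(1+s)^2/p^2=\min\{N\delta,a\delta^2\gamma^2\}\le N/3$. In particular $(1+s)^2\le n$. Compute $\hat h_e$ from the first half of the samples, and set
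$$u_e=2(1+s)/\hat h_e,\qquad\Lambda=4(1+s).$$
On the event of Lemma 2, (2) and (3) give $w_e\le1/R_e\le u_e\le\Lambda/R_e$. Condition on the first half and apply Theorem 1 to the second half, with one graph and $q=a$. By (6),
$$\|\hat L^{\rm ml}-L\|_F^2\lesssim\frac{\lambda^2(1+s)^2a\ell}{n_kp^4}\le\lambda^2\Psi(\delta).$$

The total failure probability is at most $2K(Nn)^{-3}\le1/(Nn)$. ∎

### C.2 Lower Bound

Rescaling the data leaves $\kappa$, $s_k$ and the loss divided by $\lambda^2$ unchanged. We may therefore take $\lambda=2$, so that $\sigma^2=s/2$ and $\nu=\kappa/2$. The hypothesis $C_0N\le a\le\binom N2$ lets us assume that $N$ is large.

Split the nodes into *cells*: twin pairs $\{u^+,u^-\}$ for $1\le u\le\lfloor N/2\rfloor$, and one singleton if $N$ is odd. Fix an expander on the cells with maximum degree at most $D_0$ and second smallest Laplacian eigenvalue at least $c_0$. Such graphs exist in all large sizes with absolute $D_0$ and $c_0$; random regular graphs are an example [21].

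Put $m=\lfloor N/4\rfloor$ and $\bar d=\lfloor a/(4N)\rfloor\le m$. Take $R$, $w>0$ and an integer $d$ with

$$
1\le R\le\kappa/C_0,\qquad1\le d\le\bar d,\qquad dw\le1/(8R). \tag{10}
$$

The *slots* are the $md$ pairs of twin cells $(u,\ m+1+((u+j)\bmod m))$, for $u\in[m]$ and $0\le j<d$. Each cell lies in at most $d$ slots. To each sign vector $\theta$ on the slots we associate a Laplacian $L_\theta$ with three kinds of edges. Weights add where edges coincide.

- *Backbone.* For each expander edge, join all nodes of one cell to all nodes of the other, with weight $1/(16D_0R)$.
- *Slot edges.* If $\theta_{uv}=1$, add $u^+v^+$ and $u^-v^-$. If $\theta_{uv}=-1$, add $u^+v^-$ and $u^-v^+$. Each has weight $w$.
- *Rungs.* Join $u^+$ to $u^-$, with the weight chosen in Lemma 4.

Let $\mathcal S$ be the space of vectors that are constant on cells. Its orthogonal complement has the orthonormal basis $g_u=(\mathbf e_{u^+}-\mathbf e_{u^-})/\sqrt2$. The matrix $L_\theta$ commutes with the simultaneous swap of all twins, so it preserves $\mathcal S$ and $\mathcal S^\perp$. Let $A_\theta$ be its matrix on $\mathcal S^\perp$ in this basis.

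**Lemma 4 (the hard family).** *The rung weights can be chosen positive and such that:*

1. *$A_\theta^{-1}$ has unit diagonal, and the spectrum of $A_\theta$ lies in $[3/4,5/4]$;*
2. *the restriction of $L_\theta$ to $\mathcal S$ does not depend on $\theta$, and its spectrum on $\mathcal S\cap\mathbf 1^\perp$ lies in $[c/R,\,1/(2R)]$.*

*For $C_0$ large, any $K$ such Laplacians, possibly with different $(R,d,w)$ satisfying (10), form a sequence in $\mathcal P(a,2,\nu)$.*

*Proof.* On $\mathcal S$, the rungs contribute nothing and the two wirings of a slot have the same quadratic form. The weighted degree of a node, excluding its rung, is at most $1/(4R)$. This gives the upper bound in item 2. The backbone gives the lower bound $c_0/(32D_0R)$.

The off-diagonal part $E_\theta$ of $A_\theta$ has entries $-w\theta_{uv}$ on the slots and zeros elsewhere. Its absolute row sums are at most $1/8$. The diagonal entry $[A_\theta]_{uu}$ is twice the rung weight plus the non-rung degree of $u^+$.

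Among positive definite matrices with off-diagonal part $E_\theta$, let $A$ maximize $\ln\det A-\operatorname{tr}A$. The feasible set contains $I+E_\theta$, and the objective tends to $-\infty$ at its boundary and at infinity, so a maximizer exists. Stationarity gives $[A^{-1}]_{uu}=1$, and hence $|[A^{-1}]_{uv}|\le1$. The identity $[AA^{-1}]_{uu}=1$ then gives $|A_{uu}-1|\le1/8$. Positive rung weights therefore realize $A_\theta=A$, and Gershgorin's theorem proves item 1.

It follows that $L_\theta\in\mathcal L_2$ and $\|L_\theta^\dagger\|_2\le CR\le\nu$. The slot sets are nested in $d$. All edges thus lie in one fixed set of at most $(1+2D_0+\bar d)N\le a$ pairs. Each node has at most $1+2D_0+\bar d\le a/N$ neighbours. ∎

The unit diagonal in item 1 ensures that no single cell carries information about $\theta$. The next lemma exploits this.

**Lemma 5 (information in one slot).** *If $\theta$ and $\theta'$ differ in one slot, the laws of one unreduced sample $(O,y_O)$ satisfy*

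$$
\mathrm{KL}\lesssim w^2\Big(\frac{p^2}{1+s}+\frac p{R+s}\Big)^2 .
$$

*Proof.* The matrix $B=A_\theta^{-1}-A_{\theta'}^{-1}$ has zero diagonal. Therefore

$$
\tfrac9{16}\|B\|_F^2\le\operatorname{tr}(BA_\theta BA_{\theta'})=\operatorname{tr}\big(B(A_{\theta'}-A_\theta)\big)=\operatorname{tr}\big(B(E_{\theta'}-E_\theta)\big)\le\sqrt8\,w\|B\|_F,
$$

so $\|B\|_F\le6w$. The covariances $\Sigma,\Sigma'$ of $y$ differ by $\Delta=\sum_{u\ne v}B_{uv}g_ug_v^\top$. The divergence is the average over $O$ of the conditional divergences, which we bound in two cases.

*Case $|O|\le N/4$.* Let $z$ be supported on $O$, and let $\bar z$ be its projection on $\mathcal S$. Then $\bar z$ has at most $N/2$ nonzero entries, so $\|Q\bar z\|^2\le\|\bar z\|^2/2$. Lemma 4 shows that both $z^\top\Sigma z$ and $z^\top\Sigma'z$ are at least

$$
z^\top Wz:=\tfrac12\big[(R+s)\|\bar z\|^2+(1+s)\|z-\bar z\|^2\big].
$$

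The matrix $W$ on $\mathbb R^O$ is positive definite and block diagonal over the cells. Let $\omega_u$ be $1/(1+s)$, $1/(R+s)$ or $0$, according as two, one or none of the twins of cell $u$ are observed. The vectors $W^{-1/2}(g_u)_O$ have disjoint supports and squared norms at most $2\omega_u$. Bounding the conditional divergence by its symmetrization, we get

$$
\mathrm{KL}_O\le\tfrac12\operatorname{tr}\big(\Sigma_{OO}^{-1}\Delta_{OO}(\Sigma'_{OO})^{-1}\Delta_{OO}\big)\le\tfrac12\|W^{-1/2}\Delta_{OO}W^{-1/2}\|_F^2\le2\sum_{u\ne v}B_{uv}^2\,\omega_u\omega_v .
$$

The $\omega_u$ are independent and nonnegative, with mean at most $p^2/(1+s)+2p/(R+s)$. The expectation of the right side over all masks thus has the required order.

*Case $|O|>N/4$.* This event has probability at most $\mathbb E\binom{|O|}4\big/\binom{\lceil N/4\rceil}4\lesssim p^4$. The conditional divergence is at most that of the whole vector $y$. The components of $y$ in $\mathcal S$ and $\mathcal S^\perp$ are independent, and the law of the first does not depend on $\theta$. The covariance of the second is at least $\frac{1+s}2I$. So the divergence is $\lesssim w^2/(1+s)^2$, and this case contributes $\lesssim w^2p^4/(1+s)^2$. ∎

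*Proof of Theorem 2(ii).* For one graph, put $\rho(R)=\varepsilon\min\{R+s,(1+s)/p\}$. By Lemma 5, its $n_k$ samples have divergence at most $Cw^2/\rho(R)^2$ between neighbouring sign vectors. Choose

$$
w=\min\{c\rho(R),\,1/(8R)\},\qquad d=\min\{\bar d,\lfloor1/(8Rw)\rfloor\},
$$

with $c$ so small that this divergence is at most $1/2$. Since $a\ge N$,

$$
mdw^2\gtrsim\min\{aw^2,Nw/R\}\gtrsim\min\{a\rho(R)^2,\ N\rho(R)/R,\ N/R^2\}. \tag{11}
$$

We consider two values of $R$.

- For $R=1$, the right side of (11) is $\min\{a\varepsilon^2(1+s)^2,N\varepsilon(1+s),N\}$. It dominates $\min\{N,N\varepsilon s,a\varepsilon^2s^2\}$, and it equals $N$ when $\varepsilon\ge1$.
- When $\varepsilon<1$, take $R=\min\{\kappa/C_0,(1+s)/p,\varepsilon^{-1/2}\}\ge1$. Then $\rho(R)\ge\varepsilon R$ and $R^{-2}\ge\varepsilon$. The right side of (11) is at least $\min\{a\varepsilon^2R^2,N\varepsilon\}\gtrsim\min\{a\varepsilon^2\gamma^2,N\varepsilon\}$.

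The better choice gives $mdw^2\gtrsim\Psi(\varepsilon)$.

Make this choice for each $k$, and draw all signs of all graphs independently and uniformly. Given an estimator, let $\hat\theta$ index the nearest sequence of the family in total Frobenius distance. Put
$$Z=\sum_kw_k^2\,\#\{\text{slots of graph }k\text{ where }\hat\theta\ne\theta\},\qquad Z_{\max}=\sum_kmd_kw_k^2 .$$
A wrong sign changes eight off-diagonal entries by $w_k$, and the rungs do not affect those entries. By the triangle inequality, the loss is at least $2Z$.

By Pinsker's inequality, the data laws of neighbouring sign vectors are at total variation distance at most $1/2$. Each sign is therefore wrong with probability at least $1/4$, and $\mathbb EZ\ge Z_{\max}/4$. Since $Z\le Z_{\max}$, we obtain $\mathbb P(Z\ge Z_{\max}/8)\ge1/7$. The same inequality holds for at least one fixed choice of signs. Finally, $Z_{\max}\gtrsim\sum_k\Psi_k(\varepsilon_k)$. ∎

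## Appendix D. Proof of Theorem 3

**Lemma 6 (feasibility of the true rows).** *If $\eta\le1$, then with probability at least $1-(Nn)^{-3}$, for all $i$ and $f$,*

$$
\Big|\sum_rw_{ir}\hat T_{ir,f}-[b_f]_i\Big|\le C\eta\sqrt{\lambda(1+s)h_f}.
$$

*Proof.* Since $\sum_rw_{ir}b_{ir}=L\mathbf e_i$, the sum has mean $\mathbf e_i^\top LL^\dagger b_f=[b_f]_i$.

Let $U=\{i\}\cup f$, so that $|U|\le3$. Put $\chi_r=1$ for $r\in U$, and $\chi_r=\mathbb 1\{r\in O\}/p$ otherwise. Up to an additive constant, the sum is an average of $n_k$ independent copies of

$$
Z=p^{-|U|}\,\mathbb 1\{U\subseteq O\}\,(b_f^\top y)\sum_rw_{ir}\chi_r\,b_{ir}^\top y .
$$

Given $O$, the last sum is a centred Gaussian variable. By (3) and $GL^\dagger G^\top\preceq I$, its variance is at most $\upsilon=(1+s)\sum_rw_{ir}\chi_r^2$.

Put $\upsilon_0=\lambda(1+s)$. Since $\sum_rw_{ir}\le\lambda$, we have $\upsilon\le\upsilon_0/p^2$ and $\mathbb E\upsilon\le\upsilon_0/p$. Hence $\mathbb E\upsilon^{j/2}\le\upsilon_0^{j/2}p^{-(j-1)}$ for integers $j\ge2$. Moreover, $\upsilon$ is independent of the event $\{U\subseteq O\}$. Cauchy–Schwarz and the Gaussian moment bound $(2j-1)!!\le2^jj!$ now give

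$$
\mathbb E|Z|^j\le j!\,(4\upsilon_0h_f)^{j/2}\,p^{-4(j-1)}.
$$

By Bernstein's inequality under moment conditions [17, Thm. 2.10], the average deviates from its mean by at most $C\sqrt{\upsilon_0h_f}\,(\eta+\eta^2)$, except with probability $e^{-6\ell}$. A union bound over the at most $N^3$ choices of $(i,f)$ completes the proof. ∎

*Proof of Theorem 3.* The sample-size hypothesis gives $\delta\le1/3$ and $\eta\le1$. Work on the events of Lemmas 2 and 6. For $C_2$ large, each true row is feasible in (5). Put $\beta_i=\zeta\sum_rw_{ir}\hat h_{ir}^{1/2}$. Cauchy–Schwarz and (3) give

$$
\beta_i^2\le2\zeta^2\lambda(1+s)t_i\lesssim\lambda^2(1+s)^2\eta^2t_i. \tag{12}
$$

For nodes $i,j$, possibly equal, consider
$$\Xi=\sum_{r,r'}v^{(i)}_r\,w_{jr'}\,\hat T_{ir,jr'}.$$
Summing first over $r$, feasibility of $v^{(i)}$ gives $|\Xi-L_{ij}|\le\beta_j$. Summing first over $r'$, symmetry of $\hat T$ and feasibility of the true $j$th row give $|\Xi-\tilde L_{ij}|\le\zeta\sum_rv_r^{(i)}\hat h_{ir}^{1/2}$. By optimality of $v^{(i)}$, this is at most $\beta_i$. Hence

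$$
|\tilde L_{ij}-L_{ij}|\le\beta_i+\beta_j, \tag{13}
$$

and the same bound holds for $\bar L$. The diagonal and the true edges therefore contribute $\lesssim\sum_iD_i\beta_i^2$ to $\|\bar L-L\|_F^2$.

It remains to treat the non-edges. Let $\mathcal N_i$ consist of $i$ and its neighbours. Row $i$ of $\tilde L-L$ sums to zero, and its entries outside $\mathcal N_i$ are nonpositive. By (13),

$$
\sum_{j\notin\mathcal N_i}|\bar L_{ij}|\le\sum_{j\notin\mathcal N_i}|\tilde L_{ij}|\le\sum_{j\in\mathcal N_i}(\beta_i+\beta_j).
$$

Using (13) again and the symmetry of $\bar L$,

$$
\sum_i\sum_{j\notin\mathcal N_i}\bar L_{ij}^2\le2\sum_i\beta_i\sum_{j\notin\mathcal N_i}|\bar L_{ij}|\le2\sum_i\sum_{j\in\mathcal N_i}\beta_i(\beta_i+\beta_j)\lesssim\sum_iD_i\beta_i^2 .
$$

Projection on the closed convex set $\mathcal L$ does not increase the distance to $L$. The first inequality of the theorem now follows from (12). The second follows because $\sum_it_i=2(N-1)$ by (2). ∎

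## References

[1] C. Peng and X. Shen, "Learning time-varying graphs from incomplete graph signals," arXiv:2510.17903, 2025.

[2] H. E. Egilmez, E. Pavez, and A. Ortega, "Graph learning from data under Laplacian and structural constraints," *IEEE J. Sel. Topics Signal Process.*, 2017.

[3] J. Ying, J. V. de M. Cardoso, and D. P. Palomar, "Does the $\ell_1$-norm learn a sparse graph under Laplacian constrained graphical models?" arXiv:2006.14925, 2020.

[4] J. Ying, J. V. de M. Cardoso, and D. P. Palomar, "Minimax estimation of Laplacian constrained precision matrices," *AISTATS*, 2021.

[5] E. Pavez, "Laplacian constrained precision matrix estimation: Existence and high dimensional consistency," *AISTATS*, 2022.

[6] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," *NeurIPS*, 2020.

[7] C. Kjellson, C. Altafini, and E. Tegling, "Fast graph Laplacian estimation using effective resistance," arXiv:2609.23668, 2026.

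[8] D. Hallac, Y. Park, S. Boyd, and J. Leskovec, "Network inference via the time-varying graphical lasso," *KDD*, 2017.

[9] Y. Yuan et al., "Joint network topology inference via structural fusion regularization," *IEEE Trans. Knowl. Data Eng.*, 2023.

[10] P.-L. Loh and M. J. Wainwright, "High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity," *Ann. Statist.*, 2012.

[11] R. Fan, B. Jang, Y. Sun, and S. Zhou, "Precision matrix estimation with noisy and missing data," arXiv:1904.03548, 2019.

[12] S. Park, X. Wang, and J. Lim, "Estimating high-dimensional covariance and precision matrices under general missing dependence," arXiv:2006.04632, 2020.

[13] K. Lounici, "High-dimensional covariance matrix estimation with missing observations," *Bernoulli*, 2014.

[14] Y. Wang, J. Wang, S. Balakrishnan, and A. Singh, "Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates," arXiv:1702.02686, 2017.

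[15] T. Cai, W. Liu, and X. Luo, "A constrained $\ell_1$ minimization approach to sparse precision matrix estimation," *J. Amer. Statist. Assoc.*, 2011.

[16] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, 1991.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford Univ. Press, 2013.

[18] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, 2013.

[19] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, 2011.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 2006.
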